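# Truthful Sharing of Perishable Data with Known Sensing Costs: A Tight Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In peer-to-peer (P2P) crowdsensing, a user can sense data herself or buy it, and the buyers must cover the cost of sensing. If $N$ users have private values and each is either served or excluded, every truthful, individually rational mechanism that recovers its cost loses a factor $\Omega(\log N)$ in the worst case. We show that this barrier disappears when data ages. We allow any sensing and relaying network with publicly known costs, provided that the system controls access and each user can sense alone at a known cost per sample. A user's private loss is linear in the age of her data, or convex in age if updates are Poisson. We give a prior-free randomized mechanism that is truthful in dominant strategies, is individually rational, has no expected deficit, and has expected social cost at most twice the optimum. The factor 2 is optimal even among Bayesian mechanisms. For linear losses and per-sample network costs, with the budget averaged over a prior, the optimal factor is $\sqrt2$. If users' own sensing costs are also private, the logarithmic barrier returns on general networks. However, in a fully connected market with linear losses, strictly convex sensing costs and no dominant user, two posted prices tuned to the population achieve a factor close to $e/(e-1)$.

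## 1 Introduction

### 1.1 Background and Motivations

Jiang, Gao, Duan, and Huang [1] proposed a crowdsensing architecture in which mobile users trade data directly. Two features of their market matter here. A user who does not buy a data item can sense it herself, and high-quality data can be converted to a lower quality for free. Their model is static, and in their simulations welfare is highest when sensors earn nothing from sharing. They leave open the case of data whose quality decays over time.

Decay changes the problem. Traffic, signal, and air-quality readings must be refreshed, and users suffer from the age of the latest reading [2]. An additional sample then benefits many users, and free sharing can cost $\Omega(\sqrt N)$ times the optimum (Section 6). Sensors must therefore be paid. Without a subsidy, the money must come from requesters, who know privately how much freshness matters to them.

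This is a cost-sharing problem, and the known answer is logarithmic. The usual measure is the *social cost*, which is the cost of service plus the value lost by users. The Shapley mechanism approximates it within $O(\log N)$ for submodular costs [3], [4]. Logarithmic guarantees are also known for general cost functions [5], and for multi-parameter valuations with subadditive costs [6]. Even for one excludable public good, no truthful cost-recovering mechanism does better than $\Omega(\log N)$ [7]. This remains true when incentives and the budget need only hold in expectation over a known prior [8].

Work on the economics of fresh or sampled data has addressed other questions. Zhang *et al.* studied pricing between one source and one destination [9], and procurement by one destination from sources with private costs [10]. Park and van der Schaar [11] derived efficient prices for P2P content production with known preferences. Clinton *et al.* [12] studied the sharing of unverifiable samples without money, with public costs and losses. We are not aware of an earlier constant-factor guarantee for truthfully sharing the cost of fresh data among users with private needs.

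### 1.2 Solutions and Contributions

We study two questions:

- How close to the optimum can a truthful market for perishable data come if it must pay for itself?
- How much of this guarantee survives when sensing costs are private as well?

Our starting point is that an excluded user goes on sensing by herself. When she balances staleness against effort, at least half of her total cost is sensing expenditure. By delaying or thinning shared data, the system can give her exactly the service that she would have produced and collect what she would have spent. Thus a user who refuses the best service still brings in revenue, and that revenue is at least the loss that her refusal causes.

The remaining task is to induce the right amount of refusal on every profile, without a prior and with arbitrary nonconvex network costs. We do this by adding a suitably distributed random fee to a capped Vickrey–Clarke–Groves (VCG) charge.

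Our contributions are the following.

- *A factor of two on general networks (Theorem 1).* With known costs and controlled access, a prior-free truthful mechanism has no expected deficit and ratio 2. This holds for losses that are linear in age, and for convex losses under Poisson updates. Users may have separate private losses for many data items. More generally, the ratio is $1/\varphi$, where $\varphi$ is the share of a user's stand-alone cost that the system can recover.

- *A factor of $\sqrt2$ for per-sample costs (Theorem 2).* This holds for linear losses when all network costs are known and proportional to rates, and the budget is averaged over a prior.

- *Matching lower bounds (Theorem 3).* The factors $2$, $1/\varphi$, and $\sqrt2$ are optimal even for Bayesian mechanisms. The worst-case ratio is $\Omega(\log N)$ if users' own sensing costs are also private, or if service cannot be degraded.

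- *Private costs in a fully connected market (Theorem 4).* We analyze a dynamic version of the market of [1], with linear losses and smooth, strictly convex private sensing costs. Suppose that no user has more than a fraction $\varepsilon\le1/6$ of the total weight on freshness. Then a download price and a sensing reward, chosen with knowledge of the population, give a unique budget-balanced equilibrium with ratio at most $(1+10\varepsilon)\,e/(e-1)$.

Several ingredients are classical. We use VCG payments [13], [14], and entry fees have been added to such payments for revenue maximization [15]. Screening by degraded quality is the idea behind damaged goods [16]. Financing an excludable public good through distorting user charges is Ramsey–Boiteux pricing [17]. Our lower bounds use Myerson's envelope argument [18], with heavy-tailed priors in the spirit of [7], [8].

Section 2 gives the model and Section 3 the main mechanism. Sections 4 and 5 treat per-sample costs and lower bounds, and Section 6 treats private costs. Section 7 concludes. The proofs are in the appendices.

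## 2 System Model

### 2.1 Network Model

There is a set $\mathcal N=\{1,\dots,N\}$ of users, with $N\ge2$. User $n$ receives a *service level* $x_n\in\mathcal X_n$, such as the vector of average ages of her data. Three cost functions are publicly known. They are measured per unit time and take values in $[0,\infty]$.

- $b_n(z_n)$ is the cost for user $n$ to produce level $z_n$ by herself.
- $e_n(x_n,z_n)\le b_n(z_n)$ is the cost of converting level $x_n$ into level $z_n$ at her device.
- $C(\boldsymbol x)$ is the least total sensing and transmission cost of delivering the profile $\boldsymbol x$. The system reimburses the devices that do this work.

**Assumption 1 (Self-Sensing and Conversion).** For all profiles $\boldsymbol x,\boldsymbol z$ and all $T\subseteq\mathcal N$,
$$
C(\boldsymbol z)\le\sum_n b_n(z_n),\qquad
C(\boldsymbol z_T,\boldsymbol x_{-T})\le C(\boldsymbol x)+\sum_{n\in T}e_n(x_n,z_n). \tag{1}
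$$

This says that self-sensing and local conversion are always available to the system. Otherwise $C$ is arbitrary. It may reflect any topology, multi-hop relaying, link capacities, latency, and fixed costs.

As is standard in cost sharing, the system controls access, so a user obtains only the level assigned to her. In particular, she cannot read further samples that her device takes or relays for the system. As in [1], requesters do not resell data.

### 2.2 User Model

The private type of user $n$ is a loss function $\ell_n:\mathcal X_n\to[0,\infty]$ from a known class. If she receives $x_n$ and pays $P_n$, her cost is $\ell_n(x_n)+P_n$. If she stays out of the market, she incurs her *stand-alone cost*
$$
A_n=\min_{z}\,\{\ell_n(z)+b_n(z)\}\in(0,\infty).
$$
We call the minimizer $y_n$ her *stand-alone level*. We write $A=\sum_nA_n$ and $A_{-n}=A-A_n$.

The social cost of a profile is
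$$
\mathrm{SC}(\boldsymbol x)=\sum_n\ell_n(x_n)+C(\boldsymbol x).
$$
Let $\boldsymbol x^*$ minimize it, with value $\mathrm{OPT}$. Let $\mathrm{OPT}_{-n}$ be the infimum of the same objective with $\ell_n$ removed. By (1),
$$
\mathrm{OPT}_{-n}\le \mathrm{OPT}\le \mathrm{OPT}_{-n}+A_n. \tag{2}
$$
Throughout, we assume that the minimizers used by our mechanisms exist, and we break ties in a fixed way.

### 2.3 Data Freshness

We use two models, each with data items $i=1,\dots,I$.

**Linear model.** Here $x_{ni}\in[0,\infty]$ is the average age of item $i$ at user $n$, and
$$
\ell_n(x_n)=\sum_i a_{ni}x_{ni},\qquad b_n(x_n)=\sum_i c_{ni}x_{ni}^{-\kappa}.
$$
The weights $a_{ni}>0$ are private, and the constants $c_{ni}>0$ are public. Data can be delayed for free, while a fresher level can be obtained by self-sensing. Hence
$$
e_n(x_n,z_n)=\sum_{i:\,z_{ni}<x_{ni}}c_{ni}z_{ni}^{-\kappa}.
$$
Average age is inversely proportional to the sampling rate, so **we take $\kappa=1$ unless stated otherwise**. Other exponents describe other quality measures. For example, $\kappa=2$ describes the standard error of a sample mean.

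**Poisson model.** Here user $n$ receives fresh samples of item $i$ as a Poisson process of rate $x_{ni}\in(0,\infty)$. Its stationary age is $Z/x_{ni}$, where $Z$ is exponential with mean 1. We set
$$
\ell_n(x_n)=\sum_i\mathbb E\,f_{ni}(Z/x_{ni}),\qquad b_n(x_n)=\sum_ic_{ni}x_{ni}.
$$
Each private penalty $f_{ni}$ is convex, nondecreasing, polynomially bounded, and not identically zero, with $f_{ni}(0)=0$. Poisson streams can be thinned and superposed, so
$$
e_n(x_n,z_n)=\sum_ic_{ni}(z_{ni}-x_{ni})^+ .
$$

### 2.4 Problem Formulation

A mechanism maps reported types to a service profile and payments. Its *deficit* is $C(\boldsymbol x)-\sum_nP_n$. As in [6], [8], any surplus is a transfer and is not part of the social cost.

**Definition 1 (Truthfulness and Individual Rationality).** A mechanism is *truthful* if, for every outcome of its random choices and all reports of the others, each user minimizes her cost by reporting her true type. It is *individually rational* (IR) if her cost is then at most $A_n$.

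The lower bounds apply to a larger class.

**Definition 2 (Bayesian Feasibility).** Given a prior, a mechanism is *Bayesian feasible* if truthful reporting is a Bayes–Nash equilibrium, each type's expected cost is at most her stand-alone cost, and the expected deficit is at most zero. All expectations are required to be finite. Its *ratio* is $\mathbb E[\mathrm{SC}]/\mathbb E[\mathrm{OPT}]$.

**Table 1: Key Notations**

| Symbol | Meaning |
|---|---|
| $\ell_n$ | Private loss function of user $n$ |
| $b_n,\ e_n,\ C$ | Self-sensing, conversion, and network costs |
| $y_n,\ A_n$ | Stand-alone level and stand-alone cost |
| $\boldsymbol x^*,\ \mathrm{OPT}$ | Optimal profile and optimal social cost |
| $\varphi$ | Recovery share |
| $h_n,\ \Delta_n,\ g_n$ | Capped pivot, premium cost before the fee, and random fee |

## 3 Mechanism Design and Analysis

We first identify the quantity that governs efficiency. We then present the mechanism and its guarantee.

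### 3.1 Recovery Share

**Definition 3 (Recovery Share).** A market has *recovery share* $\varphi\in(0,1]$ if, for every type profile and every user $n$,
$$
\ell_n(y_n)+e_n(x_n^*,y_n)-\ell_n(x_n^*)\le(1-\varphi)A_n. \tag{3}
$$

The left side bounds the increase in social cost when user $n$ is moved from her optimal level to her stand-alone level. In the classical public good problem, an excluded user loses her entire value, so (3) holds for no positive $\varphi$. Perishable data behaves differently.

**Proposition 1.** On every network satisfying Assumption 1, the linear model with $\kappa\ge1$ has recovery share $1/(1+\kappa)$, and the Poisson model has recovery share $1/2$.

### 3.2 The Two-Offer Mechanism

Algorithm 1 gives each user the better of two offers. The *premium* offer is her optimal level, at a VCG charge plus a random fee. The *basic* offer is her stand-alone level, at the cost of producing it herself.

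---

**Algorithm 1: Two-Offer Mechanism**

**Input:** Reported loss functions and the recovery share $\varphi$.

1. Compute $\boldsymbol x^*$ and $\mathrm{OPT}$. For each $n$, compute $y_n$, $A_n$, and $\mathrm{OPT}_{-n}$.
2. Set $h_n=\min\{\mathrm{OPT}_{-n},\ \varphi A_{-n}\}$ and $\Delta_n=\mathrm{OPT}-h_n$.
3. Draw one number $U$ uniformly from $(0,1]$, and set
$$g_n=\Big(\frac{h_n}{\varphi U}-A_{-n}\Big)^+ .$$
4. If $\Delta_n+g_n\le A_n$, user $n$ receives $x_n^*$ and pays $\Delta_n-\ell_n(x_n^*)+g_n$ (premium).
5. Otherwise, she receives $y_n$ and pays $b_n(y_n)$ (basic).

---

The quantities $h_n$ and $g_n$ do not depend on the report of user $n$, which leads to the following result.

**Proposition 2.** Algorithm 1 is truthful and IR, and all payments are nonnegative.

The fee must meet two opposing requirements. Enough users must take the basic offer to cover the VCG deficit, but each one who does so may raise the social cost. The distribution in Step 3 meets both on every profile.

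**Proposition 3.** Suppose that the market has recovery share $\varphi$. For every type profile, the expected deficit of Algorithm 1 is at most zero, and its expected social cost is at most $\mathrm{OPT}/\varphi$. Both expectations are over $U$ only.

### 3.3 Performance Guarantee

Propositions 1–3 give the main result.

**Theorem 1 (Factor Two).** Consider a market with public costs that satisfies Assumption 1 and has recovery share $\varphi$. Algorithm 1 is truthful and IR. On every type profile, it has no expected deficit and
$$
\mathbb E[\mathrm{SC}]\le \mathrm{OPT}/\varphi .
$$
In particular, $\mathbb E[\mathrm{SC}]\le2\,\mathrm{OPT}$ in the linear model with $\kappa=1$ and in the Poisson model, for any number of users and data items.

The deficit can be positive for particular values of $U$. A long-running system can average it out by redrawing $U$ in each period. The mechanism solves $N+1$ network planning problems, and we make no claim that these are tractable for every $C$.

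The theorem can be compared directly with the classical bounds. Take any cost-sharing instance with values $v_n>0$ and a cost $\Gamma(S)$ of serving a set $S$, where $\Gamma(\emptyset)=0$. In the linear model with one item, set $a_n=v_n^2/4$, $c_n=1$, and
$$
C(\boldsymbol x)=\min_S\Big\{\Gamma(S)+\sum_{n\notin S}1/x_n\Big\}.
$$
Then $A_n=v_n$, and $\mathrm{OPT}=\min_S\{\Gamma(S)+\sum_{n\notin S}v_n\}$ is exactly the classical benchmark. The benchmark is unchanged, and the improvement comes from the ability to sell delayed data.

For example, let $v_n=1/n$, and let a feed serve everyone at a cost $F\in(1,2]$. Take $N$ large enough that $A\ge5$. Equal cost sharing serves nobody, so its social cost is $A\approx\ln N$. Under Algorithm 1, each user takes the basic offer with probability $2F/A$. These offers raise $F$ in expectation, and the expected social cost is $2F$.

## 4 Analysis with Per-Sample Costs

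Suppose that each sample and each transmission has a fixed price, as in [1], with no rate limits or latency. Any schedule can then be slowed down or sped up, so in the linear model
$$
C(t\boldsymbol x)=C(\boldsymbol x)/t\qquad\text{for all }t>0. \tag{4}
$$
The topology and routing remain arbitrary.

The system can now save money by sensing less often. We combine two deterministic mechanisms. The first is VCG with the network cost counted twice. The second gives everyone the basic offer.

**Theorem 2 (Factor $\sqrt2$).** Consider the linear model with $\kappa=1$ and public costs satisfying (1) and (4). Let the prior be arbitrary, possibly correlated, with $\mathbb E[A]<\infty$. There is a truthful and IR mechanism whose expected deficit is at most zero and for which
$$
\mathbb E[\mathrm{SC}]\le\sqrt2\ \mathbb E[\mathrm{OPT}].
$$
Here the expectations include the prior.

The prior is used only to choose the probability of running each of the two mechanisms.

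## 5 Lower Bounds

All our lower bounds follow from one inequality. Call a market *scalar* if each outcome specifies a system cost $C$ and numbers $z_n\ge0$, and a user of type $t_n$ loses $t_nz_n$. Let $A(t)$ be the stand-alone cost of type $t$.

Fix $\gamma\in(0,1)$ and $\bar t>1$. Draw types independently from $[1,\bar t]$ with
$$
\Pr[t_n>t]=t^{-\gamma}\quad(1\le t<\bar t),\qquad \Pr[t_n=\bar t]=\bar t^{-\gamma}. \tag{5}
$$
Let $\mathrm{OPT}_{\rm top}$ be the infimum of the social cost when only the losses of users of type $\bar t$ are counted.

**Lemma 1.** In a scalar market with prior (5), every Bayesian feasible mechanism satisfies
$$
(1-\gamma)\,\mathbb E[\mathrm{SC}]\ge\mathbb E[\mathrm{OPT}_{\rm top}]-N A(1).
$$

In a *hub network*, one feed can supply everyone with data of age zero at a fixed cost $F$. Without the feed, each user has only her own samples.

**Theorem 3 (Optimality).** The following statements hold in the linear model with one data item and i.i.d. types, for every $\delta>0$.

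(a) For every $\kappa>0$, there are a hub network with recovery share $\varphi=1/(1+\kappa)$ and a prior for which every Bayesian feasible mechanism has ratio at least $1/\varphi-\delta$. For $\kappa=1$, this is $2-\delta$.

(b) For $\kappa=1$, there are a fully connected network satisfying (4) and a prior for which every Bayesian feasible mechanism has ratio at least $\sqrt2-\delta$.

(c) Let $\kappa=1$. Suppose that $c_n$ is private as well as $a_n$, or that the feed can only be delivered undelayed or withheld. In either case, for every $N\ge2$ there are a hub network and a prior for which every Bayesian feasible mechanism has ratio at least $(\ln N)/4$.

Part (c) is essentially the lower bound of [7], [8] in our setting. We include it to show that neither known self-sensing costs nor degradation can be dropped from Theorem 1.

## 6 Game Equilibrium Analysis with Private Sensing Costs

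In the hub network of Theorem 3(c), a user who senses cheaply cannot supply others. In the market of [1], she can. We now study that market with one perishable item and private sensing costs. In this section, users can read all samples that they take.

User $n$ has a weight $a_n>0$ and a sensing cost $b_n(r)$ for sampling at Poisson rate $r\ge0$. We assume that $b_n$ is increasing, strictly convex, and continuously differentiable, with $b_n(0)=0$ and $b_n'(r)\to\infty$. Each download has a transmission cost $s\ge0$.

A *tariff* $(\Phi,p)\ge0$ pays $\Phi$ per sample sensed and charges $p$ per download. User $n$ chooses a sensing rate $r_n\ge0$ and a download rate $d_n\in[0,\sum_{k\ne n}r_k]$, obtained by thinning the others' streams. She minimizes
$$
\frac{a_n}{r_n+d_n}+b_n(r_n)+(s+p)d_n-\Phi r_n . \tag{6}
$$
The social cost is the sum of (6) without the transfers. Its minimum over all feasible rates is $\mathrm{OPT}$.

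**Definition 4 (Balanced Equilibrium).** A profile is an *equilibrium* if each user's choice minimizes (6), given the others' sensing rates. It is *balanced* if $\Phi\sum_nr_n=p\sum_nd_n$.

In a balanced equilibrium, $\Phi$ is the requesters' total payment divided by the total sensing. It is the counterpart of the average sharing benefit in [1].

**Theorem 4 (Posted Prices).** Every tariff has a unique equilibrium. If $\max_na_n\le\varepsilon\sum_na_n$ with $\varepsilon\le1/6$, then some tariff has a balanced equilibrium with
$$
\mathrm{SC}\le(1+10\varepsilon)\,\frac{e}{e-1}\,\mathrm{OPT}.
$$

The tariff is the same for all users, but it is chosen with knowledge of the population, and users treat it as fixed. Theorem 4 is therefore an equilibrium guarantee and does not assert truthfulness in the sense of Definition 1. We do not claim that its constant is optimal.

Positive prices are needed in general. Take $s=0$, $a_n=1$, and $b_n(r)=r+r^2$. Under the zero tariff, the total sensing rate $\Lambda$ satisfies $1+2r_n=1/\Lambda^2$. Hence $\Lambda<1$ and $\mathrm{SC}>N$. In contrast, the rates $r_n=1/\sqrt N$ give social cost $2\sqrt N+1$. So the zero price, which performs best in the static simulations of [1], can lose a factor $\Omega(\sqrt N)$ once data ages.

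## 7 Conclusion

When data ages and users can sense for themselves at known costs, a market that controls access can collect the money they would have spent alone. In the two freshness models studied here, this replaces the logarithmic loss of truthful cost sharing by a factor of two on general networks. For linear losses the factor is tight, and it falls to a tight $\sqrt2$ when costs are per sample and the budget is averaged over a prior.

Several questions remain. We do not know whether $\sqrt2$ can be achieved without a prior, or whether Theorem 1 has a deterministic version. Our mechanism can run a surplus, and it does not address collusion or resale.

## Appendix A: Proof of Proposition 1

In both models, each term of (3) is a sum over data items. We therefore fix one user and one item, omit their indices, and let $\alpha$ be this item's contribution to $A_n$.

**Linear model.** The level $y$ minimizes $ay+cy^{-\kappa}$, so $ay=\kappa cy^{-\kappa}$. With $\varphi=1/(1+\kappa)$, this gives
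$$
ay=(1-\varphi)\alpha,\qquad cy^{-\kappa}=\varphi\alpha .
$$
If $x^*\le y$, conversion is free, and the left side of (3) is at most $ay=(1-\varphi)\alpha$. If $x^*>y$, the left side is at most $cy^{-\kappa}=\varphi\alpha$. This is at most $(1-\varphi)\alpha$ because $\kappa\ge1$.

**Poisson model.** Let $\ell(x)=\mathbb E f(Z/x)$. The function $f$ is convex, nondecreasing, and eventually strictly increasing, and $1/x$ is strictly convex. Hence $\ell$ is strictly convex. It tends to infinity as $x\to0$, so $\ell(x)+cx$ has a unique minimizer $y>0$.

For $t>1$, convexity and $f(0)=0$ give $\ell(ty)\le\ell(y)/t$. Optimality of $y$ implies
$$
\ell(y)+cy\le \ell(y)/t+cty,
$$
and hence $\ell(y)\le tcy$. Letting $t\downarrow1$ gives $\ell(y)\le\alpha/2$.

Suppose that $x^*<y$. By (1), raising this coordinate to $y$ changes the social cost by at most
$$
[\ell(y)+cy]-[\ell(x^*)+cx^*]<0,
$$
which contradicts optimality. Thus $x^*\ge y$ and conversion is free. The left side of (3) is then at most $\ell(y)\le\alpha/2$. ∎

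## Appendix B: Proof of Proposition 2

Fix $U$ and the reports of the other users. This fixes $h_n$ and $g_n$. Let $\mathrm{OPT}$, $\Delta_n$, and $A_n$ be computed from the true type of user $n$.

Suppose that some report gives her the premium offer, with computed optimum $\boldsymbol x'$. Her payment is $C(\boldsymbol x')+\sum_{k\ne n}\ell_k(x_k')-h_n+g_n$. Her true cost is therefore
$$
\mathrm{SC}(\boldsymbol x')-h_n+g_n\ge\Delta_n+g_n .
$$
If a report gives her the basic offer at some level $y'$, her cost is $\ell_n(y')+b_n(y')\ge A_n$.

The true report gives her exactly $\min\{\Delta_n+g_n,A_n\}$. This proves truthfulness and IR. Finally, $\mathrm{OPT}-\ell_n(x_n^*)\ge\mathrm{OPT}_{-n}\ge h_n$, so payments are nonnegative. ∎

## Appendix C: Proof of Proposition 3

Let $T$ be the set of users who receive the basic offer, and write $e_n=e_n(x_n^*,y_n)$. By (1), the network cost is at most $C(\boldsymbol x^*)+\sum_{n\in T}e_n$. Together with (3), this gives
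$$
\mathrm{SC}\le\mathrm{OPT}+(1-\varphi)\sum_{n\in T}A_n . \tag{7}
$$
Since $b_n(y_n)=A_n-\ell_n(y_n)$, condition (3) can also be written as
$$
b_n(y_n)-e_n\ge\varphi A_n-\ell_n(x_n^*).
$$
A premium user pays at least $\Delta_n-\ell_n(x_n^*)$. Hence the surplus $\Pi$, which is total payments minus network cost, satisfies
$$
\Pi\ge\sum_{n\notin T}\Delta_n+\varphi\sum_{n\in T}A_n-\mathrm{OPT}. \tag{8}
$$

**Case 1: $\mathrm{OPT}>\varphi A$.** By (7),
$$
\mathrm{SC}\le\mathrm{OPT}+(1-\varphi)A\le\mathrm{OPT}/\varphi .
$$
If $T=\mathcal N$, then $\Pi\ge0$ by the first inequality in (1). Otherwise, use $h_n\le\varphi A_{-n}$ to obtain
$$
\Delta_n\ge\varphi A_n+(\mathrm{OPT}-\varphi A).
$$
At least one user lies outside $T$, so (8) gives $\Pi\ge\varphi A+(\mathrm{OPT}-\varphi A)-\mathrm{OPT}=0$.

**Case 2: $\mathrm{OPT}\le\varphi A$.** We have
$$
\Delta_n=\max\{\mathrm{OPT}-\mathrm{OPT}_{-n},\ \mathrm{OPT}-\varphi A_{-n}\}.
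$$
The first term lies in $[0,A_n]$ by (2), and the second is at most $\varphi A_n$. Thus $0\le\Delta_n\le A_n$.

User $n$ receives the basic offer exactly when $g_n>A_n-\Delta_n$. By Step 3, this has probability
$$
\theta_n=\frac{h_n}{\varphi(A-\Delta_n)}=\frac{\mathrm{OPT}-\Delta_n}{\varphi(A-\Delta_n)} .
$$
Since $\Delta_n\ge0$ and $\mathrm{OPT}\le A$,
$$
\frac{h_n}{\varphi A}\le\theta_n\le\frac{\mathrm{OPT}}{\varphi A}\le1. \tag{9}
$$
The upper bound and (7) yield
$$
\mathbb E[\mathrm{SC}]\le\mathrm{OPT}+\frac{1-\varphi}{\varphi}\,\mathrm{OPT}=\mathrm{OPT}/\varphi .
$$

For the budget, by (8) it suffices to show for each $n$ that
$$
(1-\theta_n)\Delta_n+\theta_n\varphi A_n\ge\frac{A_n}{A}\,\mathrm{OPT}. \tag{10}
$$
If $\Delta_n\ge\varphi A_n$, the left side is at least $\varphi A_n$, and (10) follows from $\mathrm{OPT}\le\varphi A$.

If $\Delta_n<\varphi A_n$, the left side is increasing in $\theta_n$. By (9), we may replace $\theta_n$ with $h_n/(\varphi A)$. The cap $h_n\le\varphi A_{-n}$ gives $1-h_n/(\varphi A)\ge A_n/A$. The left side is therefore at least
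$$
\frac{A_n}{A}\Delta_n+\frac{A_n}{A}h_n=\frac{A_n}{A}\,\mathrm{OPT}.
$$
Summing (10) over $n$ gives $\mathbb E[\Pi]\ge0$. ∎

## Appendix D: Proof of Theorem 2

We construct two truthful and IR mechanisms. Each satisfies, on every profile,
$$
\mathrm{SC}+\text{deficit}\le\sqrt2\ \mathrm{OPT}. \tag{11}
$$
Write $S^*=\sum_n\ell_n(x_n^*)$ and $C^*=C(\boldsymbol x^*)$.

**First mechanism.** Choose a set $T$, levels $\boldsymbol z_T$, and a profile $\boldsymbol x$ to minimize
$$
\sum_{n\in T}\big[\ell_n(z_n)+b_n(z_n)\big]+\sum_{n\notin T}\ell_n(x_n)+2C(\boldsymbol x).
$$
Let $\Psi$ be the minimum, and let $\Psi_{-n}$ be the infimum with the term of user $n$ removed. Deliver $(\boldsymbol z_T,\boldsymbol x_{-T})$. Each $n\in T$ pays $b_n(z_n)$. In addition, every user pays $\Psi-\Psi_{-n}$ minus her own term, which is a nonnegative amount.

This is a VCG mechanism, so it is truthful. A truthful user's cost is $\Psi-\Psi_{-n}$. This is at most $A_n$, because she can always be placed in $T$.

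By (1), the network cost is at most $C(\boldsymbol x)+\sum_{n\in T}b_n(z_n)$. Hence $\mathrm{SC}\le\Psi-C(\boldsymbol x)$, and the deficit is at most $C(\boldsymbol x)$. Taking $T=\emptyset$ and $\boldsymbol x=\sqrt2\,\boldsymbol x^*$ and using (4) gives $\Psi\le\sqrt2\,(S^*+C^*)$. This proves (11).

**Second mechanism.** Each user receives $y_n$ and pays $b_n(y_n)$. This is truthful and IR, and it has no deficit by (1). Since $a_{ni}y_{ni}=c_{ni}/y_{ni}$, total payments equal total losses. The left side of (11) therefore equals $2C(\boldsymbol y)$.

For any $t>0$, we can deliver $\boldsymbol y$ by converting the profile $\boldsymbol x^*/t$. By (1) and (4),
$$
C(\boldsymbol y)\le tC^*+W(t),\qquad W(t)=\sum_{n,i}a_{ni}y_{ni}\,\mathbf 1\{x^*_{ni}>t\,y_{ni}\}.
$$
Integrating over $t$ gives
$$
S^*=\int_0^\infty W(t)\,dt\ge\int_0^\infty\big(C(\boldsymbol y)-tC^*\big)^+dt .
$$
If $C^*>0$, the last integral is $C(\boldsymbol y)^2/(2C^*)$. If $C^*=0$, the inequality forces $C(\boldsymbol y)=0$. In both cases,
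$$
2C(\boldsymbol y)\le2\sqrt{2S^*C^*}\le\sqrt2\,(S^*+C^*),
$$
which proves (11).

**Combination.** If the first mechanism has no expected deficit, use it alone, since $\mathrm{SC}\le\Psi\le\sqrt2\,\mathrm{OPT}$. Otherwise, randomize between the two, independently of the reports, so that the expected deficit is exactly zero. Taking expectations in (11) completes the proof. ∎

## Appendix E: Proof of Lemma 1

Fix a user. Let $z(t)$ and $P(t)$ be her expected allocation and payment when she reports $t$, and let $K(t)=tz(t)+P(t)$. Incentive compatibility gives $K(t)=\min_{t'}\{tz(t')+P(t')\}$. Hence $z$ is nonincreasing and
$$
K(t)=K(1)+\int_1^tz(u)\,du .
$$
Let $J=\int_1^{\bar t}u^{-\gamma}z(u)\,du$. Under (5),
$$
\mathbb E[K(t)]=K(1)+J,\qquad \mathbb E[tz(t)]=\gamma J+\bar t^{\,1-\gamma}z(\bar t).
$$
Eliminating $J$ gives
$$
(1-\gamma)\,\mathbb E[tz(t)]=\gamma\,\mathbb E[P(t)]+\bar t^{\,1-\gamma}z(\bar t)-\gamma K(1).
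$$
Now sum over users. Use $K(1)\le A(1)$ and $\mathbb E\sum_nP_n\ge\mathbb E[C]$, and add $(1-\gamma)\mathbb E[C]$ to both sides. We obtain
$$
(1-\gamma)\,\mathbb E[\mathrm{SC}]\ge\mathbb E\Big[C+\sum_{n:\,t_n=\bar t}\bar t\,z_n\Big]-\gamma NA(1).
$$
The expression inside the expectation is at least $\mathrm{OPT}_{\rm top}$. ∎

## Appendix F: Proof of Theorem 3

Let $M$ be the number of users of type $\bar t$.

**(a)** Set $a_n=t_n$ and $c_n=1$, so that $A(t)=A(1)\,t^{1-\varphi}$. Let
$$
F=A(\bar t),\qquad C(\boldsymbol x)=\min\Big\{F,\ \sum_nx_n^{-\kappa}\Big\}.
$$
This cost satisfies (1). The optimum is $\boldsymbol x^*=\boldsymbol 0$ or $\boldsymbol x^*=\boldsymbol y$, so conversion to $\boldsymbol y$ is free. Since $\ell_n(y_n)=(1-\varphi)A_n$, condition (3) holds.

We always have $\mathrm{OPT}\le F$. If user $n$ has type $\bar t$, then
$$
C(\boldsymbol x)+\bar tx_n\ge\min\{F,\ x_n^{-\kappa}+\bar tx_n\}=F .
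$$
Thus $\mathrm{OPT}_{\rm top}\ge F$ whenever $M\ge1$.

Fix $\gamma<\gamma'<1-\varphi$, put $N=\lceil\bar t^{\,\gamma'}\rceil$, and let $\bar t\to\infty$. Then $\Pr[M\ge1]\to1$ and $NA(1)/F\to0$. By Lemma 1, the ratio is at least $(1-o(1))/(1-\gamma)$. Taking $\gamma$ close to $1-\varphi$ proves the claim.

**(b)** Set $a_n=t_n$ and $c_n=1$, and let transmission be free. Then $C(\boldsymbol x)=1/\min_nx_n$, which satisfies (1) and (4). We have
$$
\mathrm{OPT}=2\sqrt{\textstyle\sum_nt_n},\qquad \mathrm{OPT}_{\rm top}=2\sqrt{\bar tM}.
$$
Fix $\gamma<\gamma'<1/2$, put $N=\lceil\bar t^{\,\gamma'}\rceil$, and let $\bar t\to\infty$. Since $M$ is binomial and $\mathbb E M\to\infty$, we have $M/\mathbb EM\to1$ in probability. Also $NA(1)=2N=o(\sqrt{\bar t})$. Lemma 1 gives
$$
(1-\gamma)\,\mathbb E[\mathrm{SC}]\ge(2-o(1))\sqrt{N\bar t^{\,1-\gamma}}.
$$
On the other hand, $\mathbb E[t_n]\le\bar t^{\,1-\gamma}/(1-\gamma)$. By Jensen's inequality,
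$$
\mathbb E[\mathrm{OPT}]\le2\sqrt{N\bar t^{\,1-\gamma}/(1-\gamma)} .
$$
The ratio is therefore at least $(1-o(1))/\sqrt{1-\gamma}$. Take $\gamma$ close to $1/2$.

**(c)** In the first case, set $a_n=c_n=t_n$. A user with age $x_n$ and sensing effort $\sigma_n$ incurs $t_nz_n$, where $z_n=x_n+\sigma_n$. Without the feed, $x_n\ge1/\sigma_n$, so $z_n\ge2$.

In the second case, set $a_n=t_n^2$ and $c_n=1$. A user incurs $0$ if she receives the feed and $2t_n$ if she is left to sense alone. Thus $z_n\in\{0,2\}$.

In both cases we count self-sensing in the user's loss, so the system cost is $F$ if the feed runs and $0$ otherwise. The market is scalar, with $A(t)=2t$. Choose
$$
\bar t=4N,\qquad F=2\bar t,\qquad \gamma=\frac{\ln N}{\ln(4N)} .
$$
Then $\bar t^{-\gamma}=1/N$, so $\Pr[M\ge1]\ge1-1/e>5/8$. As in (a), $\mathrm{OPT}\le F$, and $\mathrm{OPT}_{\rm top}\ge F$ when $M\ge1$. Since $NA(1)=F/4$, Lemma 1 shows that the ratio is at least
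$$
\frac38\cdot\frac{\ln(4N)}{\ln4}\ge\frac{\ln N}{4}.\qquad ∎
$$

## Appendix G: Proof of Theorem 4

Write $a=\sum_na_n$, $\Lambda=\sum_nr_n$, and $\mu_n=r_n+d_n$. Let $m_n=\sqrt{a_n/(s+p)}$, with $m_n=\infty$ if $s+p=0$.

**Step 1: Existence and uniqueness.** The argument is of the kind used for voluntary contribution games [19]. Any equilibrium has $\Lambda>0$. Optimal downloading gives
$$
\mu_n=\max\{r_n,\min\{m_n,\Lambda\}\}.
$$
After this substitution, (6) is convex in $r_n$ for fixed rates of the others. Its derivative is $b_n'(r_n)-\Phi-\beta_n$, where
$$
\beta_n=\max\Big\{\frac{a_n}{\Lambda^2},\ \min\Big\{s+p,\ \frac{a_n}{r_n^2}\Big\}\Big\}.
$$
The equilibrium conditions are therefore
$$
b_n'(r_n)\ge\Phi+\beta_n,\quad\text{with equality if }r_n>0. \tag{12}
$$

Treat $\Lambda$ as a parameter. The function $b_n'-\beta_n$ is continuous, strictly increasing, and unbounded in $r_n$. Hence (12) has a unique solution $R_n(\Phi,p,\Lambda)$ for every real $\Phi$. This solution is continuous, nonincreasing in $\Lambda$, and strictly increasing in $\Phi$ wherever it is positive. It tends to infinity as $\Lambda\to0$. Thus $\sum_nR_n(\Phi,p,\Lambda)=\Lambda$ has exactly one root, and the equilibrium is unique.

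**Step 2: The optimum.** With optimal downloads, the social cost is convex in $\boldsymbol r$. Its minimizer $\boldsymbol r^*$, with total $\Lambda^*>0$, satisfies
$$
b_n'(r_n^*)\ge\min\Big\{s,\frac{a_n}{(r_n^*)^2}\Big\}+\sum_k\Big(\frac{a_k}{(\Lambda^*)^2}-s\Big)^+, \tag{13}
$$
with equality if $r_n^*>0$. If $a_k\le s(\Lambda^*)^2$ for all $k$, then (13) coincides with (12) at the zero tariff. That tariff is balanced and optimal, and we are done.

Otherwise, some term of the sum in (13) is positive. It follows that
$$
s\le\frac{\varepsilon a}{(\Lambda^*)^2},\qquad b_n'(r_n^*)\le\frac{a}{(\Lambda^*)^2}\quad\text{whenever }r_n^*>0. \tag{14}
$$

Define
$$
B(\Lambda)=\min_{\sum_n r_n=\Lambda}\sum_nb_n(r_n),\qquad
L_n(\Lambda)=\min_{0<\mu\le\Lambda}\Big\{\frac{a_n}{\mu}+s\mu\Big\},\qquad L=\sum_nL_n .
$$
The function $B$ is convex and continuously differentiable for $\Lambda>0$. Its derivative is the common marginal cost of the users who sense in the cheapest allocation. Comparing any allocation $\boldsymbol r$ of total $\Lambda$ with the cheapest one gives
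$$
\min_nb_n'(r_n)\le B'(\Lambda)\le\max_{n:\,r_n>0}b_n'(r_n). \tag{15}
$$
We have $\mathrm{OPT}\ge L(\Lambda^*)+B(\Lambda^*)-s\Lambda^*$ and $\mathrm{OPT}\ge a/\Lambda^*$. By (14),
$$
L(\Lambda^*)+B(\Lambda^*)\le(1+\varepsilon)\,\mathrm{OPT}.
$$

**Step 3: A target rate.** Let $D=\Lambda^*L(\Lambda^*)\ge a$. Scaling each $\mu$ by $\Lambda/\Lambda^*$ shows that $L(\Lambda)\le D/\Lambda$ for $\Lambda\le\Lambda^*$. Since $B+\Lambda B'$ is the derivative of $\Lambda B$,
$$
\int_{\Lambda^*/e}^{\Lambda^*}\Big(\frac D\Lambda+B(\Lambda)+\Lambda B'(\Lambda)\Big)d\Lambda\le\Lambda^*\big(L(\Lambda^*)+B(\Lambda^*)\big).
$$
The interval has length $(1-1/e)\Lambda^*$. It therefore contains a point $\hat\Lambda$ with
$$
G:=\frac D{\hat\Lambda}+B(\hat\Lambda)+\hat\Lambda B'(\hat\Lambda)\le(1+\varepsilon)\frac e{e-1}\,\mathrm{OPT}. \tag{16}
$$
Put $\omega=\varepsilon a/\hat\Lambda^2$. By (14), (15), and $\hat\Lambda\le\Lambda^*$,
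$$
s\le\omega,\qquad a_n\le\omega\hat\Lambda^2,\qquad B'(\hat\Lambda)\le a/\hat\Lambda^2 .
$$

**Step 4: A balanced tariff.** If the zero tariff has equilibrium rate at least $\hat\Lambda$, use it. Otherwise, for $p\in[0,3\omega]$, define $\Phi(p)$ by
$$
\sum_nR_n(\Phi(p),p,\hat\Lambda)=\hat\Lambda .
$$
The left side increases from zero to infinity with $\Phi$, strictly where it is positive. So $\Phi(p)$ is well defined and continuous, and $\Phi(0)>0$. By (12) and (15), $\Phi(p)\le B'(\hat\Lambda)$.

The surplus is $p\sum_n\mu_n-(\Phi(p)+p)\hat\Lambda$, which is negative at $p=0$. At $p=3\omega$, both $m_n$ and $\hat\Lambda$ are at least $\sqrt{a_n/(4\omega)}$. Hence
$$
p\mu_n\ge\tfrac32\sqrt{a_n\omega}\ge\tfrac32\,a_n/\hat\Lambda,
$$
and the surplus is at least $(\tfrac32-1-3\varepsilon)\,a/\hat\Lambda\ge0$. By continuity, it vanishes at some $p\le3\omega$. At that price, $\Phi=p\sum_nd_n/\hat\Lambda\ge0$.

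In either case, we have a balanced equilibrium with
$$
\Lambda\ge\hat\Lambda,\qquad\Phi(\Lambda-\hat\Lambda)=0,\qquad(\Phi+2p)\Lambda\le\hat\Lambda B'(\hat\Lambda)+6\varepsilon a/\hat\Lambda, \tag{17}
$$
where the middle expression is the product of $\Phi$ and $\Lambda-\hat\Lambda$.

**Step 5: Its social cost.** Let $\hat{\boldsymbol r}$ attain $B(\hat\Lambda)$. Hold $\beta_n$ at its equilibrium value. By (12), $r_n$ minimizes $b_n(r)-(\Phi+\beta_n)r$ over $r\ge0$. Comparing with $\hat r_n$, summing over $n$, and using (17) gives
$$
\sum_nb_n(r_n)\le B(\hat\Lambda)+\sum_n\beta_nr_n . \tag{18}
$$

We next claim that
$$
\frac{a_n}{\mu_n}+sd_n+\beta_nr_n\le L_n(\Lambda)+p\mu_n+\Big(p+\frac{a_n}{\Lambda^2}\Big)r_n . \tag{19}
$$
There are three cases. In the last two, we use $2sm_n\le2\sqrt{a_ns}\le L_n(\Lambda)$.

- If $m_n>\Lambda$, then $\mu_n=\Lambda$, $\beta_n=a_n/\Lambda^2$, and $L_n(\Lambda)=a_n/\Lambda+s\Lambda$. The claim follows directly.
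- If $r_n\le m_n\le\Lambda$, then $\mu_n=m_n$ and $\beta_n=s+p$. The left side equals $2sm_n+p\mu_n+pr_n$.
- If $r_n>m_n$, then $\mu_n=r_n$ and $\beta_n=a_n/r_n^2$. The left side is $2a_n/r_n\le2(s+p)m_n\le2sm_n+2pr_n$.

Budget balance gives $p\sum_n\mu_n=(\Phi+p)\Lambda$. Summing (19) and applying (18), we obtain
$$
\mathrm{SC}\le L(\Lambda)+B(\hat\Lambda)+(\Phi+2p)\Lambda+\varepsilon a/\Lambda .
$$
Since $L(\Lambda)\le L(\hat\Lambda)\le D/\hat\Lambda$ and $a\le D$, (17) yields
$$
\mathrm{SC}\le G+7\varepsilon a/\hat\Lambda\le(1+7\varepsilon)G .
$$
Finally, apply (16) and $(1+7\varepsilon)(1+\varepsilon)\le1+10\varepsilon$. ∎
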